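# Fiscal stimulus for many firms: the optimal package and the exact cost of a lending cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that lends to firms in a crisis must decide how much to lend, when, to whom, and whether to interfere with their dividends. Ernst, Imerman, Shepp and Zhou studied rate-limited loans to a single Radner–Shepp firm. We consider $N$ identical firms with independent Brownian shocks that share one lending facility, whose total rate is capped by a schedule fixed in advance. Initial reserves are i.i.d., with finite mean and a positive Lipschitz density below the relevant dividend barrier. For every size of the package we find the optimal value per firm as $N\to\infty$. Above an explicit critical size we also find the second term of the aggregate value. It is $-K\sqrt{N\log\log N}/(\log N)^{1/4}$, with $K$ explicit. It is approached by lending to the weakest firm and moving a common dividend barrier by $o(N^{-1/4})$ in response to aggregate shocks. If the barrier is held at its limiting level, the smallest possible loss has order $\sqrt N$.

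*Keywords:* dividend problem; Radner–Shepp model; fiscal stimulus; singular control; Atlas model.

*MSC:* 93E20, 60J60, 60K35.

## 1. Introduction

Ernst et al. (2022) asked how much a government should inject into the private sector to raise aggregate wealth, and whether it must then supervise how firms take profits. In their model one firm borrows at a bounded rate, and it should always borrow as much as it can. An economy, however, has many firms and one budget, so a loan to one firm is unavailable to the others. This paper takes up their questions for such an economy.

Firm $i\in\{1,\dots,N\}$ has cash reserve
$$X_i(t)=\xi_i+\mu t+W_i(t)+\int_0^tu_i(s)\,ds-Z_i(t).\tag{1}$$
Here $\mu>0$, the $W_i$ are independent Brownian motions in a filtration $\{\mathcal F_t\}$, $u_i$ is the loan rate, and $Z_i$ is the cumulative dividend. The unit of money is chosen to make the volatility one. The $\xi_i$ are $\mathcal F_0$-measurable and i.i.d., with a law $\nu$ on $(0,\infty)$ of finite mean.

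Let $r>0$ be the interest rate. A *schedule* of size $B$ is a deterministic function $c\ge0$ with $\int_0^\infty e^{-rt}c(t)\,dt=B$. A control is admissible for $c$ if:

- **(A1)** Each $Z_i$ is adapted, nondecreasing and càdlàg, with $Z_i(0-)=0$ and $\Delta Z_i(t)\le X_i(t-)$.
- **(A2)** The $u_i\ge0$ are progressively measurable, and $\sum_iu_i(t)\le Nc(t)$.
- **(A3)** From $\tau_i=\inf\{t:X_i(t)=0\}$ onward, firm $i$ stays at zero and neither borrows nor pays.

The probability space is part of the control. We study
$$V_N(B)=\sup\ \mathsf E\sum_{i=1}^N\int_{0-}^{\tau_i}e^{-rt}\,[dZ_i(t)-u_i(t)\,dt],\tag{2}$$
where the supremum is over all schedules of size $B$ and all admissible controls. This is a singular control problem in $N$ dimensions.

If (A2) had to hold only in expectation, the problem would reduce to a single-firm problem with an explicit value $\mathcal V(B)$. What does it cost to respect the cap in every state of the world?

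Under a regularity condition on $\nu$, stated as (H) in Section 3, we show that $V_N(B)/N\to\mathcal V(B)$ for every $B>0$. The marginal return on stimulus is constant up to a critical size $\bar B$ and decreases afterwards. Our main result is that, for $B>\bar B$,
$$V_N(B)=N\mathcal V(B)-(K+o(1))\,e_N,\qquad e_N=\frac{\sqrt{N\log\log N}}{(\log N)^{1/4}},$$
with an explicit constant $K>0$.

The central limit theorem suggests a loss of order $\sqrt N$, and that is correct if the dividend barrier stays at its limiting level. The improvement has the following informal explanation. Changing the payouts of the richest firms changes the number of firms near bankruptcy, but only after diffusion has carried the signal down. The affordable changes act with a delay
$$h\sim\frac{8a^2}{\pi\log N},$$
where $a$ is the barrier. Shocks older than $h$ can be cancelled. The more recent ones have size $\sqrt N\,h^{1/4}$. Since bankruptcy is irreversible, the economy must keep a margin of $\sqrt{2\log(1/h)}$ standard deviations against them. The proof shows that no control does better.

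Section 2 recalls the single-firm problem and reviews related work. Section 3 gives the expansion of $V_N$. Section 4 constructs the dividend barrier and compares it with a fixed one. Section 5 discusses the economic implications. The longer proofs are in Section 6.

## 2. Preliminaries

### 2.1. The single-firm problem

Write $\mathcal G=\frac12\partial_x^2+\mu\partial_x$ and $\gamma_\pm=-\mu\pm\sqrt{\mu^2+2r}$. Without loans, a firm should pay dividends at the barrier $\bar a=2(\gamma_+-\gamma_-)^{-1}\log|\gamma_-/\gamma_+|$ (Radner & Shepp, 1996; Jeanblanc-Picqué & Shiryaev, 1995). Its value is
$$\bar V(x)=\frac{e^{\gamma_+x}-e^{\gamma_-x}}{\gamma_+e^{\gamma_+\bar a}-\gamma_-e^{\gamma_-\bar a}}\quad(x\le\bar a),\qquad \bar V(x)=\frac\mu r+x-\bar a\quad(x\ge\bar a).$$
This function is $C^2$, with $\bar V''<0$ on $[0,\bar a)$ and $\bar V'''(\bar a-)=2r$.

For $0<a\le\bar a$ put
$$v(x)=v_a(x)=\bar V(x+\bar a-a),\qquad\lambda=v'(0)>1,\qquad\gamma=-v''(0)/2>0.$$
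Then $v(0)>0$ exactly when $a<\bar a$, and
$$\mathcal Gv-rv=-r(x-a)^+,\qquad v'(x)-1\asymp((a-x)^+)^2,\qquad\lambda-v'(x)\asymp x\wedge a.\tag{3}$$
The function $v$ is the value of a firm that can buy unlimited capital at unit price $\lambda$ (Løkka & Zervos, 2008). Its reserve is a Brownian motion with drift $\mu$, reflected at $0$ and $a$.

Let $\rho_t$ be the density of this doubly reflected process started from $\xi_1\wedge a$. Its expected injection rate and dividend rate are
$$c_a(t)=\tfrac12\rho_t(0),\qquad\zeta(t)=\tfrac12\rho_t(a).$$
Applying Itô's formula to $e^{-rt}v'$ gives
$$B_a:=\int_0^\infty e^{-rt}c_a(t)\,dt=\frac1{2\gamma}\int v'\,d\nu.\tag{4}$$

**Proposition 1.** *The map $a\mapsto B_a$ is a continuous decreasing bijection from $(0,\bar a]$ onto $[\bar B,\infty)$, where $\bar B=B_{\bar a}$.*

*Proof.* With $y=\bar a-a$, we have $B_a=\int\bar V'(x+y)\,\nu(dx)/|\bar V''(y)|$. On $[0,\bar a]$, $\bar V'$ is a positive combination of two exponentials, hence strictly log-convex. Therefore
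$$\partial_y\log B_a\ge-\frac{|\bar V''(y)|}{\bar V'(y)}+\frac{\bar V'''(y)}{|\bar V''(y)|}>0.$$
Finally, $\bar V''(\bar a)=0$ gives $B_a\to\infty$ as $a\downarrow0$. ∎

### 2.2. Literature review

Ernst et al. (2022) solved the case of one firm with a constant cap. Junca et al. (2018) used a Lagrange multiplier to constrain the expected discounted injections into one firm. Our first-order bound is a relaxation of the same kind, applied to the Løkka–Zervos solution.

Sharing a bounded drift among firms goes back to Aldous (2002) and McKean & Shepp (2006). The closest work to ours is Tang & Tsai (2018), who proved that pushing the lowest particle maximizes the number of survivors to leading order. We borrow their idea of applying Itô's formula to an absorption probability. Lending to the weakest firm produces an Atlas model. Its equilibrium fluctuations, of order $t^{1/4}$, were found by Dembo & Tsai (2017), and Atar & Budhiraja (2025) study its hydrodynamic limit. Cuchiero et al. (2021), Bayraktar et al. (2022) and Guo & Yan (2026) consider interventions in large banking systems. These many-particle models have no dividend objective, and these papers do not identify a second-order term of an optimal value.

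Relaxing a pathwise budget to an expected one is also the method of Whittle (1988) for restless bandits. With finitely many states and periods, the resulting gap is $O(\sqrt N)$, and it is bounded under a nondegeneracy condition (Zhang & Frazier, 2021; Gast et al., 2021). The order found here lies strictly between the two.

Our filter is an outer function, as in Wiener–Hopf factorization and the theory of cheap control (Kwakernaak & Sivan, 1972). Related complex-analytic constructions are used for fast controls of the heat equation (Tenenbaum & Tucsnak, 2007). The obstacle-problem argument in Lemma 4 is in the spirit of work on Root's embedding (Cox & Wang, 2013).

## 3. Calculation of the value function $V_N(B)$

Given $B>0$, let $a=\bar a$ if $B\le\bar B$. Otherwise let $a<\bar a$ solve $B_a=B$. Define
$$\mathcal V(B)=\int v_a\,d\nu+(\lambda-1)B.\tag{5}$$
The right side has derivative $2\gamma(B-B_a)$ in $a$, so our choice of $a$ minimizes it. Hence $\mathcal V'(B)=\lambda-1$. From now on we assume:

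**(H)** On $(0,a)$, the law $\nu$ has a Lipschitz density that is bounded away from zero.

In particular, some firms start close to bankruptcy, as they would in a crisis.

**Theorem 1.** *Assume (H). For every $B>0$ there is a constant $C$ such that, for all large $N$,*
$$N\mathcal V(B)-Ce_N\le V_N(B)\le N\mathcal V(B).$$

Our main result identifies the gap above the critical size.

**Theorem 2.** *Assume (H) and $B>\bar B$. Then $V_N(B)=N\mathcal V(B)-(K+o(1))e_N$, where*
$$K=2^{9/4}\,\gamma\,\sqrt{\frac a\pi}\int_0^\infty e^{-rt}\sqrt{c_a(t)}\,dt.\tag{6}$$
*The same expansion holds if the schedule in (2) is fixed to be $c_a$.*

Both theorems are proved in Section 6. The starting point is an exact formula for the loss of a control.

Let $D_t=\#\{i:\tau_i\le t\}$ and $Z=\sum_iZ_i$. Integrals that concern firm $i$ stop at $\tau_i$. In $f(X_i)\circ dZ_i$, a jump at time $t$ counts as $\int_{X_i(t)}^{X_i(t-)}f(x)\,dx$.

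**Proposition 2 (verification).** *For any schedule of size $B$, every admissible control has value $N\mathcal V(B)-\mathcal E$, where*
$$\begin{aligned}\mathcal E=\mathsf E\int_{0-}^\infty e^{-rt}\Big\{&v(0)\,dD_t+\sum_i(v'(X_i)-1)\circ dZ_i+r\sum_i(X_i-a)^+dt\\&+(\lambda-1)\Big(Nc-\sum_iu_i\Big)dt+\sum_iu_i\,(\lambda-v'(X_i))\,dt\Big\}.\end{aligned}\tag{7}$$
*All five terms are nonnegative.*

*Proof.* Apply Itô's formula to $e^{-rt}v(X_i(t))$ and use (3). The derivative $v'$ is bounded, and $e^{-rt}\mathsf EX_i(t)\to0$ because $e^{-rt}\int_0^tc\to0$. Hence
$$\mathsf Ev(\xi_i)=\mathsf E\Big[e^{-r\tau_i}v(0)+\int_{0-}^{\tau_i}e^{-rt}\{r(X_i-a)^+dt+v'(X_i)\circ dZ_i-v'(X_i)u_i\,dt\}\Big].$$
Sum over $i$, add $N(\lambda-1)B$, and subtract the objective in (2). ∎

We call $\mathcal E$ the *loss*. A constant cap, as in Ernst et al. (2022), is the right schedule for an economy in its steady state.

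**Corollary 1.** *Fix a constant schedule $c>\mu/(e^{2\mu\bar a}-1)$. Put $a=(2\mu)^{-1}\log(1+\mu/c)$, and let $\nu$ have density $2ce^{2\mu x}$ on $(0,a)$. Then the optimal value is*
$$\frac{N\mu}r-\Big(\frac{2^{9/4}\gamma}{r}\sqrt{\frac{ac}\pi}+o(1)\Big)e_N.$$

*Proof.* Here $a<\bar a$ and $\nu$ is invariant, so $c_a\equiv c$. Also $r\int v\,d\nu=\int\mathcal Gv\,d\nu=\mu+c-c\lambda$, so $\mathcal V(c/r)=\mu/r$. Apply Theorem 2. ∎

## 4. Choice of the dividend payout barrier

Let $Y$ be a Brownian motion with drift $\mu$, reflected at $a$ and absorbed at $0$. Its scale function is $\phi(x)=(1-e^{-2\mu x})/(2\mu)$. Put
$$q(t,x)=\mathsf P_x(Y_t=0),\qquad w=-\partial_xq,\qquad w_0(t)=w(t,0),\qquad k(t)=\partial_tq(t,a).$$
Thus $w(t,x)$ is the reduction in the probability of bankruptcy by time $t$ per unit of cash received at $x$.

A hat denotes the Laplace transform in time. With $\alpha=\sqrt{\mu^2+2p}$, solving $\mathcal G\hat q=p\hat q$ gives
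$$\hat k(p)=\frac{\alpha e^{-\mu a}}{\alpha\cosh\alpha a-\mu\sinh\alpha a},\qquad\hat w(p,x)=2\hat k(p)\,e^{\mu(a-x)}\frac{\sinh\alpha(a-x)}\alpha.\tag{8}$$
In particular $|\hat k(p)|\asymp|e^{-a\sqrt{2p}}|$ on $\operatorname{Re}p\ge0$. Formula (8) continues $q$ and $w$ to $x\le3a/2$ as solutions of $\partial_t=\mathcal G$, and
$$w(t,a+\epsilon)=-2\epsilon k(t)+O(\epsilon^2).$$
So a small movement of the barrier reaches the origin by convolution with $k$.

The next result shows how far this convolution can be undone with amplification at most $e^L$. Fix $A>0$ and a smooth probability density $b_0$ supported in $[\frac12,1]$. For large $L$ set
$$h=\frac{2A^2}{\pi L},\qquad h_1=L^{-9/8},\qquad b(t)=h_1^{-1}b_0(t/h_1).$$

**Proposition 3.** *There is a real function $\psi$ on $[0,\infty)$ with the following properties, where $C$ does not depend on $L$.*

1. *$|\hat\psi(p)|\le e^L\,|e^{-A\sqrt{2p}}\,\hat b(p)|$ for $\operatorname{Re}p\ge0$.*
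2. *$\|\psi-b(\cdot-h)\|_{L^1}\le CL^{-13/8}$.*
3. *If $f\in L^1(0,\infty)$ and $|\hat f(p)|\le|e^{-A\sqrt{2p}}|$ for $\operatorname{Re}p\ge0$, then for every $s\ge h_1$,*
$$\Big|\int_s^\infty\psi(t)f(t-s)\,dt\Big|\le Ce^{-L}/h_1.$$

Properties 1 and 2 say that the delay $h$ can be achieved. Properties 2 and 3 will show that it cannot be shortened. The corresponding safety margin is
$$m_t=\Big(8Nc_a(t)\sqrt{h/\pi}\,\log(1/h)\Big)^{1/2}.\tag{9}$$
For $A=a$ and $L=\frac14\log N$, we have $\gamma\int_0^\infty e^{-rt}m_t\,dt\sim Ke_N$.

We now define the control. Fix $\delta\in(0,1/100)$, and take
$$A=a,\qquad L=(\tfrac14-2\delta)\log N,\qquad\kappa=\delta/10,\qquad T_N=r^{-1}\log N.$$
Let $y_t$ be the smallest reserve among the solvent firms, with $y_t=a$ if there are none. The whole amount $Nc_a(t)$ is lent to a firm at $y_t$. For $u\ge0$ put
$$\begin{aligned}M^u_t&=\sum_i\big[q(t,\xi_i\wedge a)-\mathsf Eq(t,\xi_i\wedge a)\big]-\sum_i\int_0^{(t-u)^+}w(t-s,X_i(s))\,dW_i(s),\\ \Theta_t&=\int_0^tNc_a(s)\,(1-\phi'(y_s))\,w_0(t-s)\,ds.\end{aligned}\tag{10}$$
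The process $M=M^0$ is the aggregate shock to bankruptcies, and $M^u_t$ is its forecast made $u$ time units earlier.

Let $\Xi_t$ be $M^h_{t+h}+\Theta_t+(1+\delta)m_t$, truncated at $\pm N^{1/2+3\kappa}$, with $\Xi_t=0$ for $t<0$. All firms pay dividends at the barrier $a+\epsilon(t)$, where
$$\epsilon(t)=\frac{(j*\Xi)(t)}{2N\zeta(t)},\qquad\hat j=\hat\psi/\hat k.\tag{11}$$
After time $T_N$, lending stops and the barrier is $a$.

**Proposition 4.** *Assume (H) and $B\ge\bar B$. This control is admissible for the schedule $c_a$. For large $N$ it satisfies $|\epsilon|\le N^{-1/4-\delta}$ and*
$$\mathcal E\le\big((1+\delta)(1-8\delta)^{-1/4}K+o(1)\big)e_N.$$

The barrier moves very little, but freezing it changes the order of the loss.

**Theorem 3.** *Assume (H) and $B>\bar B$, and require every firm to pay dividends at the fixed barrier $a$. Then, for large $N$, every schedule and lending rule has $\mathcal E\ge\sqrt N/C$. Lending to the weakest firm under the schedule $c_a$ has $\mathcal E\le C\sqrt N$.*

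## 5. Discussion

### 5.1. How much to lend, and to whom

Up to the size $\bar B$, each unit lent creates $\bar V'(0)$ units of discounted dividends in the limit. Beyond $\bar B$, all but a vanishing fraction of firms are rescued. Further money only lets them hold smaller reserves, and the multiplier $\lambda$ decreases to one.

Suppose that a unit of public funds costs $\beta>1$, so that the government maximizes $\mathcal V(B)-(\beta-1)B$. If $\beta>\bar V'(0)$, it should lend nothing. If $\beta<\bar V'(0)$, it should choose the size at which $\lambda=\beta$. This is the Løkka–Zervos alternative, now for an economy with a hard budget. In the second case $B>\bar B$, so Theorem 2 covers the optimal package.

Pooling the budget matters at first order. Suppose each firm has its own constant cap $u_i\le c$. By (7), firm $i$ then loses at rate at least $c(\lambda-v'(\eta))$ whenever $X_i\notin(0,\eta]$. Lemma 1(i) below, with $\eta$ small, gives $\mathcal E\ge N/C$.

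### 5.2. Supervision of payouts

Theorem 3 shows that a single payout restriction, fixed in advance, comes within $O(N^{-1/2})$ of the optimum per firm. Theorem 2 shows that continuous supervision removes all but a vanishing fraction of the remaining loss. That fraction vanishes extremely slowly, so the comparison is an asymptotic one.

### 5.3. Limits of the results

For $B\le\bar B$ we prove only the bounds of Theorem 1, and we do not claim that $e_N$ is the true order there. We also assume that the payout rule can be enforced. The game among firms that ignore repayment is not treated.

## 6. Proofs

Constants $C$ do not depend on $N$ or on the control. An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-n})$ for every $n$.

### 6.1. Kernel estimates

We use the standard Gaussian bounds for the heat equation on an interval, in the following forms.

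By (H), $\rho_t\ge1/C$ on $[0,a]$ and $|\zeta'(t)|\le C(1+t^{-3/2})$. On $[0,a/2]$, $\rho$ is bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, uniformly in $t$.

For $x\le3a/2$, $i\le1$ and $l\le2$,
$$|\partial_t^i\partial_x^lw(t,x)|\le Ct^{-i-(1+l)/2}e^{-x^2/(Ct)-t/C}.\tag{12}$$
Also $\sqrt t\,w(t,x\sqrt t)\to\sqrt{2/\pi}\,e^{-x^2/2}$ as $t\downarrow0$. Consequently, uniformly in $t$,
$$\int_0^h\!\!\int_0^aw(u,x)^2\rho_{t+h-u}(x)\,dx\,du\sim4c_a(t)\sqrt{h/\pi}\qquad(h\downarrow0).\tag{13}$$

Since $\partial_xw+2\mu w=-2\partial_tq\le0$, the function $w(t,\cdot)$ decreases on $[0,a]$ and $\int_0^\infty|\partial_xw|\,dt\le C$. Moreover, for $x\le a$,
$$w_1(t,x):=\phi'(x)w_0(t)-w(t,x)=2\phi'(x)\int_0^x\frac{\partial_tq(t,x')}{\phi'(x')}\,dx'.$$
It follows that
$$0\le w_1\le C\min(t^{-1/2},x^2t^{-3/2}),\qquad\int_0^\infty w_1\,dt=2\phi(x),\qquad\hat w_1(r,x)=2x+O(x^2).\tag{14}$$

For $z\le a/2$ let $g_z(t,x)=\mathsf E_x[(\phi(z)-\phi(Y_t))^+;Y_t>0]$, extended as a constant for $x>a$. The function $\phi(x\wedge z)$ is the Green function of $Y$ with respect to its speed measure. So $\mathsf E_x\phi(Y_t\wedge z)=\mathsf E_z\phi(Y_t\wedge x)$, and therefore $\partial_xg_z=\phi(z)w-\phi'(x)\mathsf P_z(Y_t>x)$. For $x\le a$ we rewrite this as
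$$\partial_xg_z(t,x)=\phi'(x)\,\partial_xg_z(t,0)+\phi'(x)\,\mathsf P_z(0<Y_t\le x)-\phi(z)\,w_1(t,x).\tag{15}$$
The Gaussian bounds give
$$|\partial_xg_z(t,x)|\le C\begin{cases}zt^{-1/2}e^{-x^2/(Ct)}+e^{-x^2/(Cz^2)},&t\le z^2,\\ z^3t^{-3/2}e^{-x^2/(Ct)},&t\ge z^2.\end{cases}\tag{16}$$
They also give $|\partial_tg_z|+|\partial_x^2g_z|\le Cz^3e^{-t/C}$ for $x\ge3a/4$.

Finally, Itô's formula for the doubly reflected process yields
$$\begin{aligned}&\mathsf Eq(t,\xi_1\wedge a)=(c_a*w_0)(t),\\&\mathsf Eg_z(t,\xi_1)+\int_0^tc_a(s)\,\partial_xg_z(t-s,0)\,ds=\int_0^z(\phi(z)-\phi)\rho_t=c_a(t)\phi(z)^2+O(z^3).\end{aligned}\tag{17}$$

### 6.2. Proof for Proposition 3

For $\operatorname{Re}p>0$ define
$$F(p)=\frac2\pi\int_1^\infty\frac{p(\sqrt u-1)}{p^2+u^2}\,du,\qquad\Psi(p)=\exp\{-LF(A^2p/L^2)\}.$$
Then $\operatorname{Re}F$ is the Poisson integral of $(\sqrt{|u|}-1)^+$, and $\operatorname{Re}\sqrt{2p}$ is the Poisson integral of $\sqrt{|u|}$. Hence
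$$|\Psi|\le1,\qquad e^{-L}\le|e^{-A\sqrt{2p}}/\Psi(p)|\le1,\qquad|\Psi(i\omega)|=\min(1,e^{L-A\sqrt{|\omega|}}).\tag{18}$$
By the Paley–Wiener theorem, $\hat\psi=\Psi\hat b$ defines a real function on $[0,\infty)$. It has property 1.

Integration by parts gives
$$F'(p)=\frac1\pi\int_1^\infty\frac{\sqrt u\,du}{p^2+u^2}=\frac1{\sqrt{2p}}-\frac1\pi\int_0^1\frac{\sqrt u\,du}{p^2+u^2}.$$
Thus $F$ is continuous up to the imaginary axis, and $F'(0)=2/\pi$. For real $u$, the function $F_0(p)=F(p)-2p/\pi$ satisfies
$$\operatorname{Re}F_0(iu)\ge0,\qquad|F_0(iu)|\le C|u|^3,\qquad|F_0'(iu)|\le Cu^2\Big(1+\log^+\frac1{||u|-1|}\Big).$$
After rescaling time by $h_1$, the Fourier transform of $\psi(\cdot+h)-b$ is
$$\big(\exp\{-LF_0(iA^2L^{-7/8}\omega)\}-1\big)\,\hat b_0(i\omega).$$
Since $\hat b_0$ decays rapidly, this function and its derivative have $L^2$ norms $O(L^{1-21/8})$. These norms control the $L^1$ norm of the inverse transform, which proves property 2.

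By Parseval's identity, the integral in property 3 equals
$$\frac1{2\pi}\int_{\mathbb R}\Big[\frac{\hat f}\Psi-(1-|\Psi|^2)\frac{\hat f}\Psi\Big](i\omega)\;\hat b(-i\omega)e^{-i\omega s}\,d\omega.$$
By (18), $\hat f/\Psi$ is bounded and analytic in the right half-plane. For $s\ge h_1$, $\hat b(-p)e^{-ps}$ decays rapidly there. So the first term contributes zero by Cauchy's theorem. The second term is nonzero only where $|\Psi|<1$, and there $|\hat f/\Psi|\le e^{-L}$. Finally, $\int|\hat b(i\omega)|\,d\omega\le C/h_1$. ∎

### 6.3. Estimates for arbitrary controls

Define an increasing process $\Upsilon$ by
$$d\Upsilon=dD+\sum_i\big[u_i(X_i\wedge a)\,dt+(a-X_i)^+\circ dZ_i+1_{\{X_i>a\}}dt\big].$$

**Lemma 1.** *The following hold for every schedule of size $B$ and every admissible control.*

*(i) $\mathsf E\int e^{-rt}dZ\le CN$. For every interval $I$, $\sum_i\mathsf E\int_0^{\tau_i}e^{-rt}1_I(X_i)\,dt\le CN|I|$.*

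*(ii) If $a<\bar a$, then $\mathsf E\int e^{-rt}d\Upsilon\le C(\mathcal E+\sqrt{N\mathcal E})$.*

*(iii) If $|f|,|f'|\le1$ on $[0,a]$, then*
$$\Big|\sum_{i:\tau_i>t}f(X_i(t)\wedge a)-N\!\int\! f\rho_t\Big|\le|\mathcal M_t(f)|+C\int_{0-}^t\big(1+(t-s)^{-1/2}\big)\,d\Upsilon_s,$$
*where $\|\mathcal M_t(f)\|_p\le C_p\sqrt N$ for every $p$.*

*Proof.* (i) By (1), for every $T$,
$$\sum_i\mathsf E\Big[e^{-rT}X_i(T)+\int_{0-}^Te^{-rt}(rX_i\,dt+dZ_i)\Big]\le N(\mathsf E\xi_1+\mu/r+B).$$
This gives the first bound. For the second, apply Itô's formula to $e^{-rt}f(X_i)$, where $f''=1_I$ and $f(0)=f'(0)=0$. Discard the nonnegative term $(\mu+u_i)f'$, and use $f'\le|I|$ and $f(x)\le|I|x$.

(ii) The first two terms of $\Upsilon$ are bounded through (3), (7) and $v(0)>0$. The third is bounded through (3), (i) and the Cauchy–Schwarz inequality. Splitting at $a+\eta$ bounds the fourth by $C(N\eta+\mathcal E/\eta)$. Now optimize over $\eta$.

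(iii) Let $F(u,x)$ be the doubly reflected semigroup applied to $f$, extended as a constant for $x>a$. Then $|F|\le1$ and $|F_x|\le Ce^{-u/C}$. Also $|F_u|+|F_{xx}|\le C(1+u^{-1/2})$, and $F_x$ vanishes at $0$ and $a$.

Apply Itô's formula to $F(t-s,X_i(s))$. The centered initial terms and the stochastic integrals form $\mathcal M_t(f)$. Bankruptcies, loans, dividends and time spent above $a$ are bounded by the four terms of $\Upsilon$, in that order. ∎

### 6.4. No control loses less than $Ke_N$

Let $B>\bar B$. We show that $\liminf\mathcal E/e_N\ge K$ for every sequence of schedules and controls. We may assume $\mathcal E\le2Ke_N$.

In this subsection $q(t,x)=q(t,a)$ and $w(t,x)=0$ for $x>a$. Fix $T<\infty$ and a small $\delta>0$. We use Proposition 3 and (9) with
$$A=(1-\delta)a,\qquad L=(\tfrac14+\delta)\log N.$$

**Step 1: an identity for bankruptcies.** Apply Itô's formula to $q(t-s,X_i(s))$ and let $s\uparrow t$. For almost every $t$ we obtain
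$$D_t=N\bar q(t)+M_t+R_t+S_t.\tag{19}$$
Here $\bar q(t)=\mathsf Eq(t,\xi_1)-(c*w_0)(t)$ is deterministic, $M$ is as in (10), and
$$\begin{aligned}R_t&=\int_0^t\Big[Nc(s)w_0(t-s)-\sum_iu_i\,w(t-s,X_i)\Big]ds+\sum_i\int_{0-}^t\big(w(t-s,X_i)1_{\{X_i<A\}}\big)\circ dZ_i,\\ S_t&=\sum_i\int_{0-}^t\big(w(t-s,X_i)1_{\{X_i\ge A\}}\big)\circ dZ_i-\sum_i\int_0^tk(t-s)1_{\{X_i>a\}}\,ds.\end{aligned}$$
Both integrands in $R$ are nonnegative.

The function $\hat w(r,\cdot)$ is bounded and Lipschitz, so (3) and (7) give the first bound below. The second follows from Lemma 1(i) and $\int_0^\infty w(u,x)^2du\le C(1+\log^+(1/x))$:
$$\mathsf E\int_0^\infty e^{-rt}(D_t+R_t)\,dt\le C\mathcal E,\qquad\mathsf E\int_0^\infty e^{-rt}M_t^2\,dt\le CN.\tag{20}$$

**Step 2: recent dividends have no effect.** Call a family $\eta_t$ *negligible* if $\int_0^T\mathsf E|\eta_t|\,dt=o(he_N)$. Note that $he_N\ge\sqrt N\,L^{-5/4}$ for large $N$.

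Let $\tilde b$ be the probability density proportional to $e^{-ru}b(u+h_1-h)$. It is supported in $[h-h_1,h]$. We claim that
$$\int\tilde b(u)\,(S+N\bar q)_{t+u}\,du$$
is $\mathcal F_t$-measurable up to a negligible error.

Put $\Sigma_t=e^{-rt}(S_t+N\bar q(t))$, with $\Sigma_t=0$ for $t<0$. By (19) and (20), $\mathsf E\int|\Sigma_t|\,dt\le C\sqrt N$. By property 2, we may replace $\int b(u+h_1-h)\Sigma_{t+u}\,du$ by $\int\psi(u+h_1)\Sigma_{t+u}\,du$. The integrated error is $O(\sqrt N\,L^{-13/8})$, which is negligible.

Next, write $e^{-rt}S_t=\int_{0-}^te^{-rs}f_s(t-s)\,d\Upsilon_s$. Each adapted kernel $f_s$ is a mixture, of mass at most one, of the kernels
$$-e^{-ru}k(u)\qquad\text{and}\qquad e^{-ru}w(u,x)/(a-x),\quad A\le x<a.$$
By (8), $|\hat f_s(p)|\le C|e^{-A\sqrt{2p}}|$.

In $\int\psi(u+h_1)\Sigma_{t+u}\,du$, the contributions of $\bar q$ and of times $s\le t$ are $\mathcal F_t$-measurable. By property 3, times $s>t$ contribute at most $Ce^{-L}h_1^{-1}\int e^{-rs}d\Upsilon_s$. By Lemma 1(ii), this has mean $O(N^{1/2-\delta}/h_1)$. The claim follows.

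Averaging (19) against $\tilde b$ now gives
$$0\le\int\tilde b(u)(D_{t+u}-D_t)\,du=G_t+R^\circ_t-\Gamma_t+\eta_t.\tag{21}$$
Here $\Gamma_t$ is $\mathcal F_t$-measurable and $\eta_t$ is negligible. The term $R_t^\circ\ge0$ is the part of the average of $R$ generated after time $t$, and
$$G_t=-\sum_i\int_t^{t+h}\bar w(s-t,X_i(s))\,dW_i(s),\qquad\bar w(u,x)=\int_u^h\tilde b(u')\,w(u'-u,x)\,du'.$$

**Step 3: the recent noise is Gaussian.** Put
$$s_t^2=N\int_0^h\!\!\int\bar w(u,x)^2\rho_{t+u}(x)\,dx\,du.$$
Since $h_1/h\to0$, the functions $\bar w(u,x)$ and $w(h-u,x)$ have the same $L^2$ limit after parabolic rescaling by $h$. By (9) and (13), $m_t\sim s_t\sqrt{2\log(1/h)}$, uniformly on $[0,T]$.

The functions $\bar w(u,\cdot)^2$ are bounded and Lipschitz with constants $O(h_1^{-2})$. Let $[G_t]$ be the quadratic variation of the integral defining $G_t$. By Lemma 1(ii) and (iii),
$$\int_0^T\mathsf E\big|[G_t]-s_t^2\big|\,dt\le CN^{3/4}h_1^{-2}.$$
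By the Dambis–Dubins–Schwarz theorem, on an enlarged space there is a standard normal $\mathcal N_t$, independent of $\mathcal F_t$, with
$$\mathsf E(G_t-s_t\mathcal N_t)^2=\mathsf E\big|[G_t]-s_t^2\big|.$$
We may therefore replace $G_t$ by $s_t\mathcal N_t$ in (21), and $\eta_t$ remains negligible.

**Step 4: a margin is necessary.** The average in (21) satisfies
$$\int_0^T\mathsf E\int\tilde b(u)(D_{t+u}-D_t)\,du\,dt\le h\,\mathsf ED_{T+h}\le Che_N.$$
The last inequality uses $v(0)>0$. Since $R_t^\circ\ge0$, it follows that
$$\int_0^T\mathsf E(s_t\mathcal N_t-\Gamma_t)^+dt\le Che_N.$$

Let $\pi_t=\mathsf P(\Gamma_t\le(1-2\delta)m_t)$. By independence, for large $N$,
$$\mathsf E(s_t\mathcal N_t-\Gamma_t)^+\ge\pi_t\,\delta m_t\,\mathsf P\big(s_t\mathcal N_t>(1-\delta)m_t\big)\ge\pi_t\,\delta m_t\,h^{1-\delta}.$$
As $m_t\asymp e_N$, we get $\int_0^T\pi_t\,dt\le Ch^\delta\to0$.

By (21), $R_t^\circ\ge(\Gamma_t-s_t\mathcal N_t-\eta_t)^+$. Since $s_t=o(e_N)$,
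$$\int_0^Te^{-rt}\,\mathsf ER_t^\circ\,dt\ge(1-2\delta)\int_0^Te^{-rt}m_t\,dt-o(e_N).\tag{22}$$

It remains to price this margin. A unit lent at time $s$ and position $x$ contributes at most $e^{-r(s-h)}I(x)$ to $\int e^{-rt}R_t^\circ\,dt$, where by (14)
$$I(x)=\int_0^h[w_0(u)-w(u,x)]\,du\le\min\{2x(1+C\sqrt h),\,C\sqrt h\}.$$
The function $\lambda-v'(x)$ is nondecreasing and equals $2\gamma x+O(x^2)$. So $\gamma I(x)\le(1+o(1))(\lambda-v'(x))$, uniformly in $x$.

A unit left unspent, or paid as a dividend below $A$, contributes $O(\sqrt h\,e^{-rs})$ to the same integral. It contributes at least $e^{-rs}/C$ to (7). Therefore
$$\gamma\int_0^Te^{-rt}\,\mathsf ER_t^\circ\,dt\le(1+o(1))\,\mathcal E.$$
Combine this with (22). Let $N\to\infty$, and then $\delta\downarrow0$ and $T\to\infty$. ∎

### 6.5. Lending to the weakest firm

Now let $c=c_a$ and lend everything to the weakest firm. Let the barrier be $a+\epsilon(t)$, where $\epsilon$ is any adapted $C^1$ process with
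$$\epsilon(0)=0,\qquad|\epsilon|+|\epsilon'|\le\bar\epsilon:=N^{-1/4-\delta}.\tag{23}$$
We work on $[0,T_N]$ and use the continuation of $q$ and $w$ given by (8).

Paying down to $a$ at time zero causes no loss, so we assume $\xi_i\le a$ and $Z(0)=0$. By (1), $\|Z(T_N)\|_p\le C_pNT_N$.

Itô's formula and (17) give
$$D_t=J_t+H_t,\qquad J_t=M_t+\Theta_t+S_t,\tag{24}$$
where now
$$H_t=\int_0^tNc(s)\,w_1(t-s,y_s)\,ds,\qquad S_t=\int_0^tw(t-s,a+\epsilon(s))\,dZ(s).$$
We take the version of $M$ for which (24) holds at all times. By (12), $H$ and $\Theta$ are $\frac12$-Hölder with constant $CN$, and $S$ is Lipschitz with constant $C\bar\epsilon Z(T_N)$. On $[0,t]$, the supremum and the Hölder constant of $\Theta$ are also at most $CN\sup_{s<t}y_s$.

Define
$$n(t,z)=\#\{i:0<X_i(t)\le z\},\qquad U(t,z)=\sum_{i:\tau_i>t}(\phi(z)-\phi(X_i(t)))^+.$$
For $z\le a/2$, Itô's formula for $g_z(t-s,X_i(s))$ gives
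$$U(t,z)=N\mathsf Eg_z(t,\xi_1)+\int_0^tNc(s)\,\partial_xg_z(t-s,y_s)\,ds+\Phi(t,z)+O\big(z^3(N+\bar\epsilon Z(T_N))\big).\tag{25}$$
Here $\Phi$ collects the centered initial terms and the stochastic integrals.

**Lemma 2.** *Let $\omega_p(x)=x+x^{1/p}$. For $p=1,2,4,\dots$, we have $\|n(t,z)\|_p\le C_p\,\omega_p(Nz)$ for all $z>0$. For $z\le a/2$, we have $\|\Phi(t,z)\|_{2p}\le C_p\,z\,\omega_p(Nz)^{1/2}$.*

*Proof.* By (16) and (17), the terms on the right of (25) other than $\Phi$ are $O(Nz^2)$ in every $L^p$. Since $g_z\ge0$, localization and Fatou's lemma give $\mathsf EU(t,z)\le CNz^2$. Also $n(t,z/2)\le CU(t,z)/z$ and $n\le N$. This proves the first bound for $p=1$.

Suppose the first bound holds for $p$. Summing over layers of width $\sqrt u$ gives
$$\Big\|\sum_{i:\tau_i>s}e^{-X_i(s)^2/(Cu)}\Big\|_p\le C_p\,\omega_p(N\sqrt u).$$
Apply the Burkholder–Davis–Gundy and Minkowski inequalities with (16). The squared $L^{2p}$ norm of the stochastic integral in $\Phi$ is then at most
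$$C_p\int_0^{z^2}\Big[\frac{z^2}u\omega_p(N\sqrt u)+\omega_p(Nz)\Big]du+C_p\int_{z^2}^\infty\frac{z^6}{u^3}\omega_p(N\sqrt u)\,du\le C_pz^2\omega_p(Nz).$$
The variables $g_z(t,\xi_i)/z$ are independent, lie in $[0,1]$, and have mean $O(z)$. Rosenthal's inequality gives the same bound for the initial terms.

This proves the second bound for $p$. Since $\omega_p^{1/2}\le2\omega_{2p}$, (25) now gives the first bound for $2p$. ∎

**Lemma 3.** *Let $u\in\{0,h_1,h\}$, and let $I\subset[0,T_N+u]$ be an interval with $N^{-2}\le|I|\le1$. For every $p$,*
$$\|\operatorname{osc}_IM^u\|_p\le C_p\sqrt N\,|I|^{1/4},\qquad\|M_t^u\|_p\le C_p\sqrt N,\qquad\|M_t-M_t^{h_1}\|_p\le C_p\sqrt N\,h_1^{1/4}.$$

*Proof.* By (12),
$$|w(s+\eta,x)-w(s,x)|\le C\eta s^{-3/2}e^{-x^2/(Cs)}\qquad(s\ge\eta).$$
For $s<\eta$ we bound the two terms separately. By (17), the increments of the increasing functions $q(\cdot,\xi_i)$ have mean $O(\sqrt\eta)$. The calculation in Lemma 2 therefore gives
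$$\|M^u_{t+\eta}-M^u_t\|_{2p}\le C_p\,\omega_p(N\sqrt\eta)^{1/2}\le C_p\sqrt N\,\eta^{1/4}\qquad(\eta\ge N^{-2}).$$
The same calculation gives the last two bounds of the lemma.

Dyadic chaining now bounds the oscillation on a grid of mesh of order $N^{-2}$. Within a cell, (24) shows that $M$ differs from the monotone process $D$ by a process with oscillation $O(1)$ in $L^p$. This settles $u=0$.

For $u>0$, the initial terms are handled by monotonicity in the same way. The stochastic integrals have increments with quadratic variation at most $CN\eta/u$, so chaining continues below the grid. ∎

Set $z_0=N^{-1/2-\kappa}$, $z_1=N^{-1/2+2\kappa}$ and
$$\tau^*=T_N\wedge\inf\{t:y_t\ge z_1\text{ or }D_t\ge Nz_1\}.$$
Up to $\tau^*$ we have $H\ge0$, so $D$ dominates the running maximum of $J$. The next lemma shows that few further firms fail.

**Lemma 4.** *W.h.p., for all $t\le\tau^*$,*
$$D_t\le\sup_{s\le t}J_s^++CNz_0,\qquad N(y_t\wedge z_1)\le C(H_t+Nz_0).$$

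*Proof.* **Step 1.** Put
$$Q(t,z)=\int_0^tNc(s)\,\phi'(y_s)\,\mathsf P_z(0<Y_{t-s}\le y_s)\,ds.$$
The Green function of $Y$ gives $0\le Q\le CNz_1^2$ for $t\le\tau^*$. We claim that w.h.p., for all $t\le\tau^*$ and $z\le z_1$,
$$U(t,z)=Q(t,z)-\phi(z)H_t+Nc(t)\phi(z)^2+O(N^{-1/5}).\tag{26}$$

Insert (15) and (17) into (25). Replacing $\phi'(y_s)$ by $1$ in the first term of (15) costs $O(Nz_1^3)$. By Lemma 2, $\|\Phi\|_p\le C_pN^{-1/4+3\kappa}$. A union bound proves (26) on a grid of mesh $N^{-4}$ in $(t,z)$.

Between grid points, $Q$, $H$ and $U+\phi(z)D$ change by $O(N^{-1/2})$ w.h.p. By (24) and Lemma 3, $D$ changes by at most $N^\kappa$. This proves the claim.

Now take $z=y_t\wedge z_1$ in (26). There $U=0$ and $Q\ge0$, which gives the second assertion of the lemma.

**Step 2.** We show that w.h.p., for all $t\le\tau^*$,
$$H_t\ge4Nc(t)z_0\quad\Longrightarrow\quad n(t,z_0)\le n_*:=N^{0.97}z_0.\tag{27}$$

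Let $\theta=N^{-0.9}$. By Lemma 3 and the bounds following (24), w.h.p. $J$ oscillates by at most $N^{0.3}$ on every subinterval of $[0,\tau^*]$ of length at most $\theta$. Since $D$ increases, $H_s\le H_t+N^{0.3}$ for $(t-\theta)^+\le s\le t$.

Fix $t$ and the path of the system, and put
$$\Pi(z)=\max\{xH_t-Nc(t)x^2:0\le x\le\phi(z)\}.$$
If $(t-\theta)^+\le s<t$ and $z\le y_s$, then $U(s,z)=0$. So (26) gives
$$Q(s,z)\le\Pi(z)+N^{-1/6}.\tag{28}$$

Run an independent copy of $Y$ from $2z_0$. Stop it at the first $s$ at which $(t-s,Y_s)$ satisfies (28), or at time $\theta$ if that comes first. Since $Q(\cdot,0)=Q(0,\cdot)=0$, we stop no later than absorption or time $t$.

Before stopping we have $Y_s>y_{t-s}$ for $s>0$, so $Q(t-s,Y_s)$ is a martingale by the Markov property. Also $\Pi(Y_s)$ is a supermartingale, because $\Pi$ is a concave nondecreasing function of $\phi$. Hence
$$Q(t,2z_0)\le\Pi(2z_0)+N^{-1/6}+CNz_1^2\,\mathsf P_{2z_0}(Y_\theta>0).$$
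The last term is at most $CNz_1^2z_0/\sqrt\theta=CN^{-0.05+3\kappa}$.

If $H_t\ge4Nc(t)z_0$, the maximum defining $\Pi(2z_0)$ is attained at $x=\phi(2z_0)$. Then (26) gives $U(t,2z_0)\le N^{-0.04}$. So $n(t,z_0)\le CN^{-0.04}/z_0\le n_*$, which is (27).

**Step 3.** We show that no firm fails once $n(\cdot,z_0)\le n_*$ has held for a short time. Let $\ell=N\inf c/n_*$, so that $\ell z_0\asymp N^{0.03}$. Put
$$f(x)=e^{\ell(z_0-x)^+}-1-\ell(z_0-x)^+,\qquad\Lambda_t=\sum_{i:\tau_i>t}f(X_i(t)),\qquad E_t=e^{\ell(z_0-y_t)^+}.$$
While $n(t,z_0)\le n_*$, we have $\Lambda_t\le n_*E_t$. The drift of the continuous process $\Lambda+f(0)D$ is then at most
$$\tfrac12\ell^2n_*E_t-\ell^2n_*(E_t-1)\le-\tfrac12\ell^2\Lambda_t+\ell^2n_*.$$

Fix $t_0$, and let $\varsigma$ be the first time from $t_0$ onward at which $n(\cdot,z_0)>n_*$. The drift bound gives
$$\mathsf E[\Lambda_{t_0+z_0^2};\,\varsigma>t_0+z_0^2]\le Nf(0)e^{-\ell^2z_0^2/2}+2n_*.$$
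Use it again on $(t_0+z_0^2,t_0+2z_0^2]$. The expected number of bankruptcies in this interval, up to time $\varsigma$, is at most
$$Ne^{-\ell^2z_0^2/2}+(2+\ell^2z_0^2)\,n_*/f(0).$$
This is smaller than every power of $1/N$. So w.h.p. no such bankruptcy occurs for any multiple $t_0$ of $z_0^2$ in $[0,T_N]$.

Finally, suppose $t\le\tau^*$ and $H_t>C_0Nz_0$, with $C_0$ large. Since $H_0=0$ and $H$ is $\frac12$-Hölder with constant $CN$, we have $t>2z_0^2$, and the hypothesis of (27) holds on $[t-2z_0^2,t]$. So $t$ is not a bankruptcy time.

At each bankruptcy time $t\le\tau^*$, therefore, $D_t=J_t+H_t\le J_t+C_0Nz_0$. This proves the first assertion. ∎

### 6.6. Proof for Proposition 4

**Step 1: admissibility.** By (8) and property 1, $|\hat j|\le Ce^L|\hat b|$ on the right half-plane. So $j$ is supported in $[h_1/2,\infty)$, and
$$\|j\|_{L^2}+\|j'\|_{L^2}\le CN^{1/4-2\delta}h_1^{-3/2}.$$
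Together with the truncation of $\Xi$ and the bounds on $\zeta$, this gives (23) for large $N$.

The barrier at time $t$ depends only on the past up to $t-h_1/2$. We can therefore construct the system on successive intervals of length $h_1/2$, using Skorokhod reflection for the dividends and Girsanov's theorem for the bounded loans.

**Step 2: the effect of the barrier.** We show that w.h.p.
$$S_t=-(\psi*\Xi)(t)+O(N^{1/2-\delta})\qquad(t\le\tau^*).\tag{29}$$

Apply Itô's formula with $f''=1_{[a,a+\bar\epsilon]}$, as in Lemma 1(i). It bounds the total time spent above $a$ by $C\bar\epsilon(N+Z(T_N))$, plus a martingale with quadratic variation at most $C\bar\epsilon^2NT_N$. The other terms of $\Upsilon(\tau^*-)$ are at most $CNz_1T_N+\bar\epsilon Z(T_N)$. Hence w.h.p.
$$\Upsilon(\tau^*-)\le N^{1+\kappa}\bar\epsilon.\tag{30}$$

Now choose a smooth $f$ that vanishes on $[0,a/4]$ and has $f'=1$ on $[a/2,\infty)$. Up to $\tau^*$ no loan goes to a firm above $a/4$, so
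$$Z(t)=\sum_i\Big[f(\xi_i)-f(X_i(t))+\int_0^t\mathcal Gf(X_i)\,ds+\int_0^tf'(X_i)\,dW_i\Big].$$
The mean of the same expression for the doubly reflected process is $\int_0^t\zeta$ per firm. Put $\tilde Z(t)=Z(t)-N\int_0^t\zeta$. Lemma 1(iii) and (30) give, w.h.p.,
$$\int_0^{\tau^*}|\tilde Z(t)|\,dt\le N^{1+2\kappa}\bar\epsilon.$$

Since $w(t,a+\epsilon)=-2\epsilon k(t)+O(\epsilon^2)$,
$$S_t=-(k*2N\epsilon\zeta)(t)-2\int_0^tk(t-s)\epsilon(s)\,d\tilde Z(s)+O(\bar\epsilon^2Z(T_N)).$$
By (11), the first term is $-(\psi*\Xi)(t)$. Integrate the second by parts, using $k(0)=\tilde Z(0)=0$ and (23). Both remaining terms are $O(N^{1+2\kappa}\bar\epsilon^2)$, which proves (29).

**Step 3: closing the loop.** Let $h_2=h^{1+\delta/2}$, so that $h_1\ll h_2\ll h$. Let $\chi\ge1$ be the smallest number such that, for $u\in\{0,h_1,h\}$:

- $\sup|M^u|\le\chi\sqrt N$;
- $M^u$ oscillates by at most $\chi\sqrt N\,h_2^{1/4}$ on intervals of length $h_2$;
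- $\sup|M-M^{h_1}|\le\chi\sqrt N\,h_2^{1/4}$.

The time interval is covered by $O(\log^3N)$ intervals of length $h_2$. So Lemma 3 gives $\|\chi\|_p\le C_p(\log N)^{3/p}$ for every $p$.

Put $y^*=\sup_{t<\tau^*}y_t$. W.h.p. the truncation of $\Xi$ is inactive up to $\tau^*$, and there $|\Xi|\le C(\chi\sqrt N+Ny^*)$. By property 2,
$$(\psi*\Xi)(t)=\int b(u)\,\Xi_{t-h-u}\,du+O\big(L^{-13/8}(\chi\sqrt N+Ny^*)\big).$$
Insert this and (29) into (24), and write $G_t=M_t^{h_1}-M_t^h$. For $2h\le t\le\tau^*$ we obtain
$$J_t=G_t-(1+\delta)m_t+O\big(\chi\sqrt N\,h_2^{1/4}+\sqrt h\,Ny^*\big).\tag{31}$$
For $t\le2h\wedge\tau^*$ we have, with the same error,
$$-G^*-Ce_N\le J_t\le G^*,\qquad G^*=\sup_{s\le2h}|M_s|+\sup_{s\le2h}|M_s^h|.\tag{32}$$

In particular $\sup_{t\le\tau^*}|J_t|\le C(\chi\sqrt N+\sqrt h\,Ny^*)$. Since $H=D-J$, Lemma 4 gives the same bound for $D_t$ and $N(y_t\wedge z_1)$. The term $\sqrt h\,Ny^*$ can be absorbed, because $h\to0$. So these quantities are at most $C\chi\sqrt N$, which is $o(Nz_1)$ w.h.p.

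By right-continuity, $\tau^*=T_N$ w.h.p. The error in (31) and (32) is then $O(\chi\sqrt N\,h_2^{1/4})$, whose mean is $o(\sqrt N\,h^{1/4})$.

**Step 4: the loss.** Consider the multiples $t$ of $h_2$ in $[2h,T_N]$. By Lemma 1(iii), (30) and (13), w.h.p. the stochastic integral $G_t$ has quadratic variation at most
$$(1+o(1))\,4Nc(t)\sqrt{h/\pi}=(1+o(1))\,\frac{m_t^2}{2\log(1/h)}$$
at all these times. Let $\Omega_N$ be the intersection of the high-probability events above. The exponential martingale inequality gives
$$\mathsf E[(G_t-(1+\delta)m_t)^+;\Omega_N]\le C\sqrt N\,h^{1/4}\,h^{1+\delta}.$$

There are at most $t/h_2$ grid points before time $t$, and $\mathsf EG^*\le C\sqrt N\,h^{1/4}$ by Lemma 3. From (31), (32) and Lemma 4, for all $t\le T_N$,
$$\begin{aligned}\mathsf E[D_t;\Omega_N]&\le C(1+t)\sqrt N\,h^{1/4},\\ \mathsf E[H_t;\Omega_N]&\le(1+\delta)m_t+C(1+t)\sqrt N\,h^{1/4}+Ce_N1_{\{t\le2h\}}.\end{aligned}$$
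Recall that $\sqrt N\,h^{1/4}=o(e_N)$.

We now evaluate (7). Its second and third terms are $O(N\bar\epsilon^2)=o(e_N)$, by (3) and Lemma 1(i). In the other terms, the event $\Omega_N^c$ and the times after $T_N$ contribute $O(1)$. The bankruptcy term is therefore $o(e_N)$.

On $\Omega_N$, all funds are lent up to time $T_N$. By (14), $\lambda-v'(y)=(1+o(1))\gamma\,\hat w_1(r,y)$ for $y\le z_1$. Fubini's theorem gives
$$\int_0^{T_N}e^{-rt}Nc(t)(\lambda-v'(y_t))\,dt\le(1+o(1))\,\gamma\int_0^{T_N}e^{-rt}H_t\,dt+O(1).\tag{33}$$
Thus $\mathcal E\le(1+\delta)\gamma\int_0^\infty e^{-rt}m_t\,dt+o(e_N)$. Substituting $L=(\frac14-2\delta)\log N$ in (9) completes the proof. ∎

### 6.7. Proofs for Theorems 1, 2 and 3

Theorem 2 follows from Proposition 2, Section 6.4, and Proposition 4 with $\delta\downarrow0$.

In Theorem 1, the upper bound is Proposition 2. The lower bound for $B\ge\bar B$ is Proposition 4. For $B<\bar B$, choose $T$ so that $c_{\bar a}1_{[0,T]}$ has size $B$. Use the control for $\bar B$ until time $T$, and afterwards the barrier $\bar a$ with no loans. Since $v(0)=0$, no loss arises in (7) after $T$. So the loss is at most that for $\bar B$.

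For the lower bound in Theorem 3, note that $S=0$ in (19) when the barrier is $a$. Conditioning on $\mathcal F_0$ gives, for almost every $t\in[1,2]$,
$$\mathsf E(D_t+R_t)\ge\mathsf E|N\bar q(t)+M_t|\ge\tfrac12\,\mathsf E\Big|\sum_i\big[q(t,\xi_i\wedge a)-\mathsf Eq(t,\xi_i\wedge a)\big]\Big|\ge\sqrt N/C.$$
The bounds (20) hold for every control, so $\mathcal E\ge\sqrt N/C$.

For the upper bound, use Section 6.5 with $\epsilon=0$. Then $S=0$ and $\Theta=\mu w_0*(2Nc\,\phi(y))$. By (14) and $\|w_0(\cdot-s)-w_0\|_{L^1}\le C(\sqrt s\wedge1)$, up to $\tau^*$ we have
$$\Theta=\mu w_0*H+O(Nz_1^2\log N).$$
Since $H+\Theta=D-M$, solving for $\Theta$ gives $\Theta=\varrho*(D-M)+O(Nz_1^2\log N)$, where
$$\hat\varrho=\frac{\mu\hat w_0}{1+\mu\hat w_0}=\frac{2\mu\sinh\alpha a}{\alpha\cosh\alpha a+\mu\sinh\alpha a}.$$
By (8), $\varrho/\mu$ is the kernel $w_0$ for drift $-\mu$. So $\varrho\ge0$, and its mass is $\hat\varrho(0)=1-e^{-2\mu a}<1$.

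Lemma 4 now gives, w.h.p. and for $t\le\tau^*$,
$$D_t\le2\sup_{s\le t}|M_s|+(1-e^{-2\mu a})D_t+CNz_0.$$
Also $H_t\le D_t-M_t$. So $D_t$, $H_t$ and $N(y_t\wedge z_1)$ are all at most $C(\sup_{s\le t}|M_s|+Nz_0)$. By Lemma 3, $\tau^*=T_N$ w.h.p., and this bound has mean at most $C(1+t)\sqrt N$. Equations (7) and (33) give $\mathcal E\le C\sqrt N$. ∎
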